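# Poisson Learning at Bounded Degree: Uniform Convergence of the Random Walk Iteration Without Connectivity or Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisson learning is computed by an iteration that sums the visits of random walkers released from the labeled points. Calder, Cook, Thorpe and Slepčev proved that this iteration converges on each fixed connected aperiodic graph. We make their theorem quantitative and uniform in the number of vertices for random geometric graphs of *bounded* mean degree, sampled from any continuous density on a closed manifold. These graphs are disconnected, and parts of them may be subcritical for percolation. For all but countably many values of the mean degree, the iteration converges on the sharp time scale $\varepsilon^{-2}$, where $\varepsilon$ is the bandwidth, even when the random walk needs much longer to mix. We also identify the continuum limit of the iterates, uniformly in the number of steps. It is a homogenized heat flow confined to a density cluster, whose steady state solves a Poisson equation with point sources.

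## 1. Introduction

Poisson learning (Calder et al., 2020) extends a few labels to a whole graph by placing sources and sinks at the labeled vertices. It rests on Theorem 2.1 of that paper: if the graph is connected and aperiodic, the centered label counts $u_T$ collected by random walkers up to time $T$ converge, as $T\to\infty$, to the solution of a graph Poisson equation. That theorem concerns one graph and gives no rate. Its proof waits for the walk to mix, and so does the stopping rule derived from it.

For large data sets one wants the convergence to be uniform in the number $n$ of vertices, and one wants to know the limit. For graphs of bandwidth $\varepsilon$ sampled from a density $\rho$ in dimension $d$, Calder et al. (2020) conjectured that the exact solution has a continuum limit governed by $\operatorname{div}(\rho^2\nabla\,\cdot)$ when $n\varepsilon^{d+2}\gg\log n$. The closest result to ours is that of Bungert et al. (2024), who proved $L^1$ rates for the exact solution on Euclidean domains when $\varepsilon\gg(\log n/n)^q$ with $q\approx 1/(3d)$. For eigenvectors and regular sources, García Trillos et al. (2025) reach the connectivity scale. In all of these works the degree tends to infinity, whereas the graphs used in practice have about ten neighbors per vertex.

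Bounded degree is well understood for *homogeneous supercritical* models. Barlow & Hambly (2009) proved a local limit theorem on lattice percolation clusters, and Armstrong & Venkatraman (2023a,b) developed quantitative homogenization for uniform Poisson clouds in Euclidean space. The geometry of the giant component on a manifold is studied by Dubin et al. (2026). A data density, however, has peaks and valleys. The large components of the graph then follow superlevel sets of $\rho$ (Hartigan, 1981; Penrose, 1995). Each is surrounded by a layer of nearly critical percolation, where the supercritical estimates break down.

In this paper we show that the iteration can be controlled with no information about that layer. On compact subsets of a density cluster, the error after $T$ steps is at most $C/(T\varepsilon^2)$ up to an additive constant, with $C$ independent of $n$ and of the labels. The error decays exponentially when the whole manifold is supercritical. The iterates have a continuum limit uniformly over $0\le T\le\infty$, for any number of labels. To our knowledge, this is the first continuum limit for Poisson learning at bounded degree, and the first local limit theorem on a geometric graph whose density crosses the percolation threshold.

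The results have some limits. We give no rate in $n$, we do not treat diverging degrees, and the kernel must be bounded below on its support.

Section 2 states the results from the random walk and variational points of view, and Section 3 discusses when to stop the algorithm. All proofs are in the appendix.

## 2. Poisson learning at bounded degree

Let $\mathcal M\subset\mathbb R^D$ be a smooth, closed, connected manifold of dimension $d\ge2$. Let $X_n$ consist of $n$ independent samples from a continuous probability density $\rho\ge0$. Let $\eta$ be continuous and positive on $[0,1]$ and zero on $(1,\infty)$, for instance an indicator or a truncated Gaussian. For $x,y\in X_n$, including $x=y$, set
$$w_{xy}=\eta(|x-y|/\varepsilon),\qquad d_x=\sum_y w_{xy},\qquad P(x,y)=w_{xy}/d_x .$$
We assume throughout that $\varepsilon=\varepsilon_n$ satisfies
$$n\varepsilon^d\to\lambda\in(0,\infty).$$

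A *source* is a finitely supported function $f$ with $\sum_yf(y)=0$. Labels $g$ on a set $\Gamma$ give the source $(g-\bar g)1_\Gamma$, and several classes are treated one component at a time. The iterates of Calder et al. (2020), multiplied by a factor that does not affect the label decision, are
$$U_T(x)=\frac{\varepsilon^{2-d}}{d_x}\sum_{k=0}^T\sum_y f(y)P^k(y,x).\tag{2.1}$$
Suppose $f$ is supported in one component. By their Theorem 2.1, $U_T$ converges on that component to the solution $U_\infty$ of
$$\sum_yw_{xy}\big(U_\infty(x)-U_\infty(y)\big)=\varepsilon^{2-d}f(x),\qquad \sum_xd_xU_\infty(x)=0 .$$

### 2.1. The density cluster

Near a point $z$, the rescaled graph resembles the *flat model* of intensity $s=\lambda\rho(z)$. This is a Poisson process $\mathcal P_s$ on $\mathbb R^d$ with weights $\eta(|x-y|)$. Let $\lambda_c\in(0,\infty)$ be its percolation threshold, and define
$$b(s)=s\,\mathbb E\big[d_0\,;\ 0\text{ lies in an infinite component of }\mathcal P_s\cup\{0\}\big].$$
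For $Q_L=[0,L)^d$, define a random symmetric matrix $\alpha_L$ by
$$\xi\cdot\alpha_L\xi=\min_v\frac1{2L^d}\sum_{x,y\in\mathcal P_s\cap Q_L}\eta(|x-y|)\,(v(x)-v(y))^2,\tag{2.2}$$
where $v(x)=\xi\cdot x$ is imposed within distance $2$ of $\partial Q_L$. This is the usual cell formula of stochastic homogenization (Dal Maso & Modica, 1986), and it has the following standard properties.

**Proposition 2.1.** *There is a number $a(s)$ such that $\mathbb E\|\alpha_L-a(s)I\|\to0$ as $L\to\infty$. The functions $a$ and $b$ are nondecreasing, and they are positive on $(\lambda_c,\infty)$.*

Let $\Omega$ be a connected component of $\{\lambda\rho>\lambda_c\}$. We call it a *density cluster*. On $\Omega$ we put
$$dm=b(\lambda\rho)\,d\mathrm{Vol},\qquad \mathcal E(v)=\int_\Omega a(\lambda\rho)|\nabla v|^2\,d\mathrm{Vol}.$$
The domain of $\mathcal E$ consists of all $v\in L^2(m)\cap H^1_{\rm loc}(\Omega)$ with finite energy, and we set $\mathcal E=\infty$ elsewhere. This form is closed. Its generator is
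$$Av=-\,b(\lambda\rho)^{-1}\operatorname{div}\big(a(\lambda\rho)\nabla v\big),$$
with natural boundary conditions.

The coefficients may degenerate at $\partial\Omega$, but inside $\Omega$ they are locally bounded above and below. Local weak solutions of $\partial_tv=-Av$ therefore satisfy interior Hölder estimates (Saloff-Coste, 1992). In particular, $e^{-tA}$ has a kernel $h_t(x,y)$ with respect to $m$ that is continuous on $(0,\infty)\times\Omega\times\Omega$.

For $\lambda'>\lambda$, let $\Omega_{\lambda'}$ be the component of $\{\lambda'\rho>\lambda_c\}$ that contains $\overline\Omega$. We call the pair $(\lambda,\Omega)$ *regular* if

- **(R1)** $\mathrm{Vol}(\Omega_{\lambda'}\setminus\Omega)\to0$ as $\lambda'\downarrow\lambda$, and
- **(R2)** $C^\infty(\mathcal M)$ is dense in the domain of $\mathcal E$ for the form norm.

**Proposition 2.2.** *If $\lambda\min\rho>\lambda_c$, then $(\lambda,\mathcal M)$ is regular. For every continuous $\rho$ and all but countably many $\lambda$, every pair $(\lambda,\Omega)$ is regular.*

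From now on $(\lambda,\Omega)$ is regular. Fix a closed ball $B_0\subset\Omega$, and let $G_n$ be the component of the graph with the most vertices in $B_0$. Lemma A.1 shows that, for large $n$, it does not depend on $B_0$. For compact $K\subset\Omega$, let $\mathcal F_n(K)$ be the set of sources supported in $G_n\cap K$ with $\sum|f|\le1$.

### 2.2. Random walk interpretation

The continuum counterpart of (2.1) is
$$V_t(x)=\int_0^t\sum_yf(y)\,h_s(x,y)\,ds .$$
Our main result is the following.

**Theorem 2.3.** *With probability one, the following hold for every compact $K\subset\Omega$.*

**(i) Uniform convergence of the iteration.** *There is $C$ such that, for all large $n$, all $f\in\mathcal F_n(K)$ and all $T\ge3\varepsilon^{-2}$,*
$$\operatorname*{osc}_{G_n\cap K}\,(U_T-U_\infty)\le\frac{C}{T\varepsilon^2}.$$
*If $\Omega=\mathcal M$, then also $\max_{G_n}|U_T-U_\infty|\le Ce^{-cT\varepsilon^2}$ for some $c>0$. In all cases, $T_n\varepsilon^2\to\infty$ implies*
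$$\sup_{f\in\mathcal F_n(K)}\ \max_{G_n\cap K}|U_{T_n}-U_\infty|\to0 .$$

**(ii) Continuum limit at all times.** *The limit $V_\infty=\lim_{t\to\infty}V_t$ exists off $\operatorname{supp}f$, and for every $\delta>0$,*
$$\lim_{n\to\infty}\ \sup_{f\in\mathcal F_n(K)}\ \sup_{0\le T\le\infty}\ \max_{\substack{x\in G_n\cap K\\ \operatorname{dist}(x,\operatorname{supp}f)\ge\delta}}\big|U_T(x)-V_{T\varepsilon^2}(x)\big|=0 .$$

**(iii) The time scale is sharp.** *Take a fixed nonzero source in the interior of $K$, and move each of its points to the nearest vertex of $G_n$. If $T_n\varepsilon^2\to t\in(0,\infty)$, then*
$$\liminf_{n\to\infty}\ \operatorname*{osc}_{G_n\cap K}\,(U_{T_n}-U_\infty)>0 .$$

The individual terms of (2.1) converge as well. Define
$$m_n=\varepsilon^d\sum_{x\in G_n}d_x\delta_x,\qquad h^n_T(x,y)=\frac{P^T(x,y)}{m_n(\{y\})}.$$

**Theorem 2.4.** *With probability one, for every compact $K\subset\Omega$ and every $t_0>0$,*
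$$\sup_{T\ge t_0\varepsilon^{-2}}\ \max_{x,y\in G_n\cap K}\big|h^n_T(x,y)-h_{T\varepsilon^2}(x,y)\big|\to0 .$$

**Remark 2.5.** Theorem 2.4 alone does not give Theorem 2.3, because its errors would have to be summed over infinitely many steps. The usual remedy is a spectral gap of order $\varepsilon^2$, which can fail here (Proposition 3.1). We use the maximum principle instead. It bounds $U_\infty$ in the critical layer regardless of the structure of that layer.

### 2.3. Variational interpretation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(m_n)$ or $L^2(m)$. On $G_n$, set
$$A_n=\varepsilon^{-2}(I-P),\qquad \mathcal E_n(v)=\langle v,A_nv\rangle=\frac{\varepsilon^{d-2}}2\sum_{x,y\in G_n}w_{xy}(v(x)-v(y))^2 .$$
We say that $v_n\to v$ *weakly* if $\|v_n\|$ is bounded and $v_nm_n\rightharpoonup vm$ as measures on $\mathcal M$. The convergence is *strong* if also $\|v_n\|\to\|v\|$.

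**Theorem 2.6.** *With probability one, $m_n\rightharpoonup m$ and $\mathcal E_n$ converges to $\mathcal E$ in the sense of Mosco. That is:*

*(a) If $v_n\to v$ weakly along a subsequence, then $\liminf\mathcal E_n(v_n)\ge\mathcal E(v)$ along it.*

*(b) Every $v\in L^2(m)$ is a strong limit of functions $v_n$ with $\limsup\mathcal E_n(v_n)\le\mathcal E(v)$.*

The steady state solves
$$-\operatorname{div}\big(a(\lambda\rho)\nabla V_\infty\big)=\sum_yf(y)\delta_y\quad\text{in }\Omega,\tag{2.3}$$
with no flux through $\partial\Omega$. We understand this by duality, following Stampacchia (1965).

**Proposition 2.7.** *The function $V_\infty$ is the only $V\in L^1(m)$ with $\int V\,dm=0$ such that $\int V\,Av\,dm=\sum_yf(y)v(y)$ for all $v\in D(A)$ with $Av\in C_c(\Omega)$.*

Equation (2.3) differs in two ways from the equation conjectured for dense graphs. The coefficient $\rho^2$ is replaced by the effective conductivity $a(\lambda\rho)$, and the manifold is replaced by the density cluster.

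## 3. When to stop the algorithm

One step of the iteration costs $O(n)$ operations. By Theorem 2.3(i), the oscillation of the error on $K$ falls below $\delta$ after $O(n^{1+2/d}/\delta)$ operations, with no factor of $\log n$.

Calder et al. (2020) stop when the walk is close to its invariant distribution. The next result shows that the iteration can converge long before the walk relaxes. Let $\mu_n$ be the second largest eigenvalue of $P$ on $G_n$.

**Proposition 3.1.** *There are a continuous density on a flat torus and a regular pair $(\lambda,\Omega)$ for which $(1-\mu_n)/\varepsilon^2\to0$ almost surely.*

In this example, take $T_n=\lceil\varepsilon^{-1}(1-\mu_n)^{-1/2}\rceil$. Then $T_n\varepsilon^2\to\infty$, so the error tends to zero on every compact subset of $\Omega$. On the other hand $\mu_n^{T_n}\to1$, so the spectral gap estimate detects no decay at all.

## 4. Conclusion

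We extended the convergence theorem for the Poisson learning iteration from a single connected graph to sequences of disconnected graphs of bounded mean degree. The convergence is uniform in the sample size and the labels, takes place on the time scale $\varepsilon^{-2}$, and commutes with the continuum limit. Rates in $n$, convergence up to $\partial\Omega$, and the countably many exceptional values of $\lambda$ remain open.

## Appendix A. Proofs

Balls and distances are geodesic, $|E|$ denotes volume, and $n$ is large, so that edges have length at most $2\varepsilon$. Constants may depend on $\mathcal M,\rho,\eta,\lambda$ and on the compact set $K\subset\Omega$, which we enlarge when convenient. It suffices to consider countably many $K$.

### A.1. Proofs for Section 2.1

**Proof of Proposition 2.1.** The competitor $v=\xi\cdot x$ gives $\mathbb E\|\alpha_L\|\le Cs^2$. Fix $\ell$ and a rotation $O$. Fill $Q_L$, away from its boundary layer, with cubes of side $\ell$ from a grid rotated by $O^{-1}$. Use the minimizer in each small cube and $\xi\cdot x$ elsewhere. On an edge that lies in no small cube, this competitor equals $\xi\cdot x$ at both ends. By the law of large numbers,
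$$\xi\cdot\alpha_L\xi\le\mathbb E[O\xi\cdot\alpha_\ell\,O\xi]+Cs^2|\xi|^2/\ell+o(1),$$
where $o(1)\to0$ in $L^1$ as $L\to\infty$.

Taking expectations shows that $\mathbb E\alpha_L$ converges to a rotation invariant matrix $a(s)I$. The same inequality gives $\mathbb E(\xi\cdot\alpha_L\xi-a(s)|\xi|^2)_+\to0$. Since the means converge, the convergence holds in $L^1$.

Adding points increases (2.2) and the random variable that defines $b$, so $a$ and $b$ are nondecreasing. The positivity of $b$ is the definition of $\lambda_c$. The positivity of $a$ is proved in Step 1 of Section A.3, by an argument that does not presuppose it. ∎

**Proof of Proposition 2.2.** The first claim is clear, since then the domain of $\mathcal E$ is $H^1(\mathcal M)$.

For the second, fix $z$ in a countable dense subset of $\{\rho>0\}$. For $\lambda>\lambda_c/\rho(z)$, let $\Omega_\lambda$ be the cluster containing $z$, with measure $m_\lambda$ and energy $\mathcal E_\lambda$. The function $\lambda\mapsto|\Omega_\lambda|$ is monotone, so (R1) fails only countably often.

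For $\phi$ in a countable dense subset of $C(\mathcal M)$, let $I_\lambda$ be the minimum of
$$\mathcal E_\lambda(v)+\int(v-\phi)^2dm_\lambda,$$
and let $J_\lambda$ be its infimum over $C^\infty(\mathcal M)$. If $\lambda<\lambda'$, every function in $H^1_{\rm loc}(\Omega_{\lambda'})$ is an $H^1$ limit of smooth functions near $\overline{\Omega_\lambda}$. Since $a$ and $b$ are monotone,
$$I_\lambda\le J_\lambda\le I_{\lambda'} .$$
Thus $I_\lambda$ is monotone, and $I_\lambda=J_\lambda$ for all these $\phi$ outside a countable set of $\lambda$. For such $\lambda$, the parallelogram law shows that the minimizers $(1+A)^{-1}\phi$ are limits of smooth functions in the form norm. These minimizers are dense in the domain of $\mathcal E$, which proves (R2). ∎

We now describe $G_n$. We use two published facts about the flat model (Penrose & Pisztora, 1996; Penrose, 2003, Chapter 10).

- **(F1)** Let $s>\lambda_c$ and $c>0$. With probability tending to one as $R\to\infty$, the graph restricted to $[-R,R]^d$ has at most one component of diameter at least $cR$.
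- **(F2)** If $s<\lambda_c$, the diameter of the component of $0$ in $\mathcal P_s\cup\{0\}$ has an exponential tail.

We estimate probabilities for a Poisson sample of intensity $n\rho$. Every event we exclude has probability smaller than any power of $1/n$. Conditioning on the sample having $n$ points costs a factor $C\sqrt n$, so the Borel–Cantelli lemma transfers the conclusions to $X_n$. Two elementary observations are used repeatedly.

*Local coupling.* Consider the graph in $B(z,L\varepsilon)$ with $L$ fixed, in normal coordinates centered within distance $o(1)$ of $z$ and rescaled by $1/\varepsilon$. Its intensity is $\lambda\rho(z)+o(1)$, and distances are distorted by a factor $1+o(1)$. In the flat model, a prescribed distance almost surely does not occur. Hence the two graphs can be coupled so that, with probability tending to one uniformly in $z$, they have the same vertices and edges, and their weights have ratio $1+o(1)$.

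*Concentration.* Let $F(z)$ be determined by the sample in $B(z,\varepsilon^{3/4})$, with each moment bounded uniformly in $z$ and $n$. If $B$ is a ball of radius at least $\varepsilon^{1/2}$, possibly all of $\mathcal M$, then
$$\mathbb E\Big|\frac1{|B|}\int_B(F-\mathbb EF)\Big|^{2k}\le C_k\,\varepsilon^{dk/4}.\tag{A.1}$$
Indeed, after expanding the power, a $2k$-tuple contributes only if each of its points lies within $2\varepsilon^{3/4}$ of another.

By *cells* we mean the Voronoi cells of a deterministic maximal $\varepsilon$-separated subset of $\mathcal M$. They have diameter at most $2\varepsilon$ and volume comparable to $\varepsilon^d$. A vertex is *$R$-long* if its component contains a vertex at distance at least $R\varepsilon$ from it.

**Lemma A.1.** *Almost surely, for large $n$, there are functions $1\le R\le H\le(\log n)^C$ on $\mathcal M$, constant on cells, with the following properties.*

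*(a) The ball $B(z,12dR(z)\varepsilon)$ contains at most $H(z)$ vertices. For each fixed $k$ and large $n$, we have $\int_BH^k\le C_k|B|$ for all balls $B$ of radius at least $\varepsilon^{1/2}$.*

*(b) For $z\in K$, the ball $B(z,2R(z)\varepsilon)$ meets $G_n$. Any two vertices of $G_n\cap B(z,4R(z)\varepsilon)$ are joined by a path in $B(z,11dR(z)\varepsilon)$.*

*(c) A vertex $x\in K\setminus G_n$ is not $R(x)$-long.*

**Proof.** We may assume that $K$ is connected and contains $B_0$. Call $z$ *$R$-good* if both of the following hold:

- $B(z,R\varepsilon)$ contains a $2R$-long vertex;
- any two $R$-long vertices in $B(z,5R\varepsilon)$ are joined within $B(z,10dR\varepsilon)$.

This event is determined by the sample in $B(z,10dR\varepsilon)$. Let $\beta(z,R)$ be the probability that it fails.

*1. Renormalization.* Fix a power of two $N\ge1000d$. We claim that, for $2\le R\le\varepsilon^{-1/8}$,
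$$\beta(z,NR)\le C_0\sup_{z'\in B(z,8NR\varepsilon)}\beta(z',R)^2,\tag{A.2}$$
where $C_0$ depends only on $d$.

Take a maximal $R\varepsilon$-separated net in $B(z,8NR\varepsilon)$. By independence, the right side of (A.2) bounds the probability that two bad net points are more than $20dR\varepsilon$ apart. If there is no such pair, all bad net points lie in a closed ball of radius $20dR\varepsilon$. Let $B^*$ be the concentric ball of twice that radius.

Consider a curve in $B(z,7NR\varepsilon)$ that avoids the interior of $B^*$. It is followed by a chain of good net points with consecutive distances at most $3R\varepsilon$. Hence the $R$-long vertices within $R\varepsilon$ of these net points are all joined within $B(z,9NR\varepsilon)$. Since $d\ge2$, the sphere $\partial B^*$ is connected, so any two points of $B(z,6NR\varepsilon)\setminus B^*$ are the ends of such a curve.

An $NR$-long vertex in $B(z,5NR\varepsilon)$ is joined, within $B(z,6NR\varepsilon)$, to an $R$-long vertex outside $B^*$. So any two such vertices are joined as required. A curve from $B(z,NR\varepsilon/2)$ to distance $4NR\varepsilon$ from $z$ produces a $2NR$-long vertex in $B(z,NR\varepsilon)$. Thus $z$ is $NR$-good, and (A.2) follows.

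*2. The initial scale.* Inequality (A.2) also holds for the corresponding probabilities $\beta_s(R)$ in the flat model. These are continuous in $s$. For $s>\lambda_c$ they tend to zero as $R\to\infty$, by (F1) applied to $[-7R,7R]^d$ and the existence of an infinite component.

For each $R\ge2$, the open sets $\{s:\beta_s(N^jR)<1/(2C_0)\}$ therefore increase with $j$ and cover $(\lambda_c,\infty)$. By compactness and local coupling, there is a dyadic $R_0\ge2$ with $\beta(z,R)\le1/(2C_0)$ for all dyadic $R\in[R_0,NR_0]$ and all $z$ in a neighborhood of $K$. Iterating (A.2) gives
$$\beta(z,R)\le C\exp(-cR^c)$$
for dyadic $R\in[R_0,\varepsilon^{-1/8}]$ and $z$ within $\varepsilon$ of $K$.

*3. Construction.* Choose a dyadic $\ell\le(\log n)^C$ with $\beta(z,\ell)\le e^{-(\log n)^2}$. On a cell that meets $K$, let $R$ be the least dyadic number in $[R_0,\ell]$ such that the center of the cell is good at every dyadic scale in $[R,\ell]$. Put $R=\ell$ if there is none, and $R=1$ on the other cells. Let $H$ be $R$ plus the number of vertices within $13dR\varepsilon$ of the center.

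All moments of $H$ are bounded. So (a) follows from (A.1), applied to polynomially many balls. The bound on $\max H$ is a Poisson tail estimate.

Almost surely, for large $n$, the centers of all cells that meet $K$ are $\ell$-good. As $K$ is connected, the $\ell$-long vertices within $5\ell\varepsilon$ of these centers lie in one component. It has diameter at least $c$, and at least $n(\log n)^{-C}$ vertices in $B_0$. Any other component that meets $K$ has at most $(\log n)^C$ vertices. So the first component is $G_n$.

Finally, the long vertices supplied by goodness at consecutive scales $R,2R,\dots,\ell$ around a center are joined to each other. Hence all of them lie in $G_n$. Properties (b) and (c) now follow from goodness at scale $R$. ∎

For $E\subset X_n$, let $E^*$ be the union of the cells that meet $E$. By (a),
$$c|E^*|\le\varepsilon^d\sum_{x\in E}d_x\le C\int_{E^*}H^2\le C|E^*|^{1/2}.\tag{A.3}$$

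**Lemma A.2.** *Almost surely, $m_n\rightharpoonup m$, and for each $\lambda'>\lambda$ we have $G_n\subset\Omega_{\lambda'}$ for large $n$.*

**Proof.** On $\partial\Omega_{\lambda'}$ we have $\lambda\rho=\lambda\lambda_c/\lambda'<\lambda_c$. Cover this set by finitely many small normal charts. In each chart, the rescaled graph can be realized as a subgraph of a slightly dilated subcritical flat model. By (F2), no vertex within $2\varepsilon$ of $\partial\Omega_{\lambda'}$ is $(\log n)^2$-long. So $G_n\subset\Omega_{\lambda'}$. By (R1) and (A.3), $\limsup m_n(\mathcal M\setminus K)$ is then arbitrarily small when $K$ is large.

It remains to test against continuous $\psi$ supported in $K$. For fixed $L$, the Mecke formula, local coupling and (A.1) give
$$\varepsilon^d\sum_{x\text{ is }L\text{-long}}\psi(x)d_x\ \to\ \int\psi\;s\,\mathbb E[d_0;\,0\text{ is }L\text{-long}]\Big|_{s=\lambda\rho}d\mathrm{Vol}.$$
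The right side tends to $\int\psi\,dm$ as $L\to\infty$. By Lemma A.1(c), the left side differs from $\int\psi\,dm_n$ by at most $C\int_{\{H>L\}}H^2\le C/L$. ∎

The next lemma transfers Sobolev inequalities to $G_n$. As in Andres et al. (2016), local irregularities are absorbed by Hölder's inequality and moment bounds. Because time is discrete, we use the two-step energy
$$\mathcal D_n(v)=\varepsilon^{-2}\langle v,(I-P^2)v\rangle\le2\,\mathcal E_n(v).$$
For neighbors $x\sim y$ we have $d_xP^2(x,y)\ge w_{xx}w_{xy}/d_x\ge c/d_x$. Therefore
$$\varepsilon^{d-2}\sum_{x\sim y}\frac{(v(x)-v(y))^2}{d_x}\le C\,\mathcal D_n(v).\tag{A.4}$$

Let $\pi(z)$ be a vertex of $G_n$ nearest to $z$. Let $Sv(z)$ be the average of $v\circ\pi$ with weight $(\varepsilon-\operatorname{dist}(z,\cdot))_+$. Fix exponents $1<p<2<q<dp/(d-p)$.

**Lemma A.3.** *Almost surely, the following hold for large $n$.*

*(a) $\inf_{k\in\mathbb R}\int_K(v-k)^2dm_n\le C\,\mathcal D_n(v)$ for all $v$.*

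*(b) There is $\vartheta>0$ such that, if $\varepsilon^{1/2}\le r\le c$, $B(z,2r)\subset K$, and $v$ is supported in $E\subset G_n\cap B(z,r)$, then*
$$\|v\|^2\le Cr^2\big[(m_n(E)/r^d)^\vartheta+\varepsilon^{1/2}\big]\,\mathcal D_n(v).$$

*(c) Suppose $v_n\to v$ weakly and $\mathcal D_n(v_n)$ is bounded. Then $Sv_n\rightharpoonup v$ in $W^{1,p}_{\rm loc}(\Omega)$. Moreover, $\int_B(v_n-k)^2dm_n\to\int_B(v-k)^2dm$ for every ball $B\Subset\Omega$ and every $k\in\mathbb R$.*

**Proof.** Let $\omega_v(z)$ be the oscillation of $v$ on $G_n\cap B(z,4R(z)\varepsilon)$. For $z\in K$, this ball contains $\pi(z')$ whenever $z'\in B(z,\varepsilon)$. So, for every $x\in G_n$ in the cell of $z$,
$$\varepsilon|\nabla Sv(z)|\le C\omega_v(z),\qquad |Sv(z)-v(x)|\le\omega_v(z).\tag{A.5}$$

The paths in Lemma A.1(b) can be taken to have at most $H(z)$ vertices, each of degree at most $CH(z)$. Hence
$$\omega_v(z)^2\le CH(z)^2\sum_{\substack{x\sim y\\ \operatorname{dist}(x,z)\le11dH(z)\varepsilon}}\frac{(v(x)-v(y))^2}{d_x}.$$
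For the terms in this sum, $H(z)^{-d-1}\le C(1+\operatorname{dist}(x,z)/\varepsilon)^{-d-1}$. The integral of the latter function over $z$ is at most $C\varepsilon^d$. By (A.4),
$$\int_K\omega_v^2\,H^{-d-3}\le C\varepsilon^2\,\mathcal D_n(v).\tag{A.6}$$

We draw two consequences. First, Hölder's inequality and Lemma A.1(a) give, for balls $B\subset K$ of radius at least $\varepsilon^{1/2}$,
$$\|\nabla Sv\|_{L^p(B)}+\varepsilon^{-1}\|\omega_v\|_{L^p(B)}\le C|B|^{\frac1p-\frac12}\,\mathcal D_n(v)^{1/2}.\tag{A.7}$$
Second, (A.5), (A.6) and the bound $H\le(\log n)^C$ give, for Lipschitz $\psi$ and $E\subset G_n$ with $E^*\subset K$,
$$\int_E(v-\psi)^2dm_n\le C\int_{E^*}H^2(Sv-\psi)^2+\varepsilon^{3/2}\big(\mathcal D_n(v)+\mathrm{Lip}(\psi)^2\big).\tag{A.8}$$

For (a), take a connected smooth domain $W$ with $K\subset W\Subset\Omega$, and use these estimates on a compact neighborhood of $\overline W$. If $k$ is the mean of $Sv$ over $W$, the Sobolev–Poincaré inequality and (A.7) give $\|Sv-k\|_{L^q(W)}^2\le C\mathcal D_n(v)$. Now apply (A.8) and Hölder's inequality.

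For (b), note that $Sv$ vanishes near $\partial B(z,2r)$. The Sobolev inequality and (A.7) give
$$\Big(r^{-d}\int_{B(z,2r)}|Sv|^q\Big)^{2/q}\le Cr^{2-d}\,\mathcal D_n(v).$$
Apply (A.8) with $\psi=0$, then Hölder's inequality and (A.3). Any $\vartheta<1-2/q$ works.

For (c), the means of $Sv_n$ over $W$ are bounded, by the proof of (a) and the boundedness of $\|v_n\|$. So $Sv_n$ is bounded in $W^{1,p}(W)$. Let $\tilde v$ be a subsequential limit in $L^q(W)$. By (A.8), for smooth $\psi$,
$$\limsup_n\int_K(v_n-\psi)^2dm_n\le C\|\tilde v-\psi\|_{L^q(W)}^2 .$$
Let $\psi\to\tilde v$ and use $m_n\rightharpoonup m$. This shows that $\tilde v=v$ in the interior of $K$, and it gives the stated convergence of integrals. ∎

### A.2. Proofs for Section 2.2

In this section we use Theorem 2.6. Its proof, in Section A.3, relies only on Section A.1.

We begin with a local maximum principle. The proof is De Giorgi's iteration, with the levels chosen adaptively on shrinking balls as in Kilpeläinen & Malý (1994).

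**Lemma A.4.** *Let $r>0$ be small and fixed, and let $n$ be large depending on $r$. Let $x\in G_n$ with $B(x,2r)\subset K$. Suppose that $v_{T+1}\le Pv_T$ on $G_n\cap B(x,2r)$ for all integers $T$ with $T_0-r^2\varepsilon^{-2}\le T<T_0$. Then*
$$v_{T_0}(x)_+^2\le\frac{C}{r^d}\max_{T_0-r^2\varepsilon^{-2}\le T\le T_0}\int_{B(x,r)}(v_T)_+^2\,dm_n,$$
*where $C$ does not depend on $r$.*

**Proof.** Put $\Theta=I-P^2$, so that $0\le\Theta\le I$. Let $\varepsilon^{1/2}\le\sigma\le r$, and let $0\le\zeta\le1$ be a $C/\sigma$-Lipschitz cutoff supported in $B(x,7\sigma/8)$. For $w\ge0$, write $e(w)=\varepsilon^2\sigma^{-2}\int_{B(x,\sigma)}w^2dm_n$. Then
$$\langle\zeta w,\Theta(\zeta w)\rangle-\langle\zeta^2w,\Theta w\rangle=\frac12\sum_{y,y'}m_n(\{y\})P^2(y,y')\,w(y)w(y')\,(\zeta(y)-\zeta(y'))^2\le Ce(w).$$
Also $\|\zeta\Theta w-\Theta(\zeta w)\|^2\le Ce(w)$ and $\|\Theta(\zeta w)\|^2\le\varepsilon^2\mathcal D_n(\zeta w)$. Thus $\|\zeta\Theta w\|^2\le\frac32\varepsilon^2\mathcal D_n(\zeta w)+Ce(w)$. Expanding $\|\zeta(w-\Theta w)\|^2$ yields
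$$\|\zeta P^2w\|^2\le\|\zeta w\|^2-\tfrac12\varepsilon^2\mathcal D_n(\zeta w)+Ce(w).\tag{A.9}$$

From here on, only times with the parity of $T_0$ are used. For a level $k$, put $w_T=(v_T-k)_+$, so that $w_{T+2}\le P^2w_T$ on $B(x,r)$. Define
$$Y(\sigma,k)^2=\varepsilon^2\sigma^{-d-2}\sum_{T_0-\sigma^2\varepsilon^{-2}\le T\le T_0}\ \int_{B(x,\sigma)}w_T^2\,dm_n .$$
At some time in the first half of this range, $\|\zeta w_T\|^2\le C\sigma^dY(\sigma,k)^2$. Summing (A.9) from that time gives
$$\max_T\|\zeta w_T\|^2+\varepsilon^2\sum_T\mathcal D_n(\zeta w_T)\le C\sigma^d\,Y(\sigma,k)^2,\tag{A.10}$$
where $T$ runs over the second half of the range.

Let $k'=k+NY(\sigma,k)$, with $N$ to be chosen. Apply (A.10) with $\zeta=1$ on $B(x,3\sigma/4)$. By Chebyshev's inequality, at each of these times,
$$m_n\big(\{v_T>k'\}\cap B(x,3\sigma/4)\big)\le C\sigma^dN^{-2}.$$
Next apply (A.10) at level $k'$, with $\zeta=1$ on $B(x,\sigma/2)$ and $\zeta$ supported in $B(x,3\sigma/4)$. Together with Lemma A.3(b), this gives
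$$Y(\sigma/2,k')^2\le C\big(N^{-2\vartheta}+\varepsilon^{1/2}\big)Y(\sigma,k)^2 .$$
Fix $N$ so large that $Y(\sigma/2,k')\le2^{-4d}Y(\sigma,k)$.

Start from $\sigma=r$ and $k=0$, and write $Y_0=Y(r,0)$. Iterate until $\sigma<\varepsilon^{1/2}$ for the first time. The final level satisfies $k\le2NY_0$, and the final value of $Y$ is at most $(\varepsilon^{1/2}/r)^{4d}Y_0$. Keeping only the term $(T_0,x)$ in that value gives
$$(v_{T_0}(x)-k)_+\le C\varepsilon^{-(d+2)/4}(\varepsilon^{1/2}/r)^{4d}\,Y_0\le Y_0 .$$
Hence $v_{T_0}(x)\le(2N+1)Y_0$. ∎

**Proof of Theorem 2.4.** Mosco convergence implies that $F(A_n)\phi_n\to F(A)\phi$ strongly whenever $\phi_n\to\phi$ strongly and $F\in C([0,\infty))$ vanishes at infinity (Kuwae & Shioya, 2003, Theorem 2.4).

Let $T_n\varepsilon^2\to t>0$. For compactly supported $F$, the operator $(P^{T_n}-e^{-tA_n})F(A_n)$ tends to zero in norm. Also $\|\phi_n-F(A_n)\phi_n\|\to\|\phi-F(A)\phi\|$, which is small for suitable $F$. Since $\|P\|\le1$, we obtain $P^{T_n}\phi_n\to e^{-tA}\phi$ strongly. By self-adjointness, the same implication holds with weak convergence on both sides.

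We claim that if $\phi_n\to\phi$ weakly and $G_n\ni x_n\to x\in\Omega$, then
$$P^{T_n}\phi_n(x_n)\to e^{-tA}\phi(x)=:k.\tag{A.11}$$
The spectral theorem gives $\mathcal D_n(P^T\phi_n)\le\|\phi_n\|^2/(T\varepsilon^2)$. So Lemma A.3(c) applies along every sequence of times for which $T\varepsilon^2$ has a positive limit. Lemma A.4, applied to $\pm(P^T\phi_n-k)$ with $r^2<t$, then gives
$$\limsup_n|P^{T_n}\phi_n(x_n)-k|\le C\sup\big\{|e^{-sA}\phi(z)-k|:\ t-r^2\le s\le t,\ z\in B(x,2r)\big\}.$$
Letting $r\to0$ proves (A.11).

Lemma A.4 also gives $|P^T\phi(y)|\le C(t_0)\|\phi\|$ for $y\in G_n\cap K$ and $T\varepsilon^2\ge t_0$. Equivalently,
$$\|h^n_T(y,\cdot)\|\le C(t_0).\tag{A.12}$$
So (A.11) says that $h^n_{T_n}(y_n,\cdot)\to h_t(y,\cdot)$ weakly when $y_n\to y\in\Omega$. Apply (A.11) again, with these functions as $\phi_n$, and use the semigroup property. This gives $h^n_{T_n}(x_n,y_n)\to h_t(x,y)$. The argument applies to any subsequence, so the theorem holds on every bounded range of $T\varepsilon^2$.

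For large times, put
$$\gamma_n(T)=\max_{x\in G_n\cap K}\Big\|h^n_T(x,\cdot)-\frac1{m_n(\mathcal M)}\Big\|=\max_{x\in G_n\cap K}\Big(h^n_{2T}(x,x)-\frac1{m_n(\mathcal M)}\Big)^{1/2}.$$
Define $\gamma(t)$ in the same way from $h_t$, $m$ and $K$. Both functions are nonincreasing. Since $\Omega$ is connected, the kernel of $A$ consists of the constants. Hence $\gamma(t)\to0$ by the spectral theorem and Dini's theorem. It follows that
$$\lim_{t\to\infty}\ \limsup_{n\to\infty}\ \sup_{T\ge t\varepsilon^{-2}}\gamma_n(T)=0.\tag{A.13}$$
Finally, $|h^n_T(x,y)-1/m_n(\mathcal M)|\le\gamma_n(\lfloor T/2\rfloor)^2$ on $K$, and the analogous bound holds for $h_t$. This covers the remaining times. ∎

The next lemma takes the place of a spectral gap. Let $T_1=\lceil\varepsilon^{-2}\rceil$. We use the identities
$$\langle A_nU_\infty,v\rangle=\sum_yf(y)v(y),\qquad U_\infty-U_T=P^{T+1}U_\infty,\qquad U_T=\varepsilon^2\sum_{k=0}^T\sum_yf(y)h^n_k(\cdot,y).$$

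**Lemma A.5.** *For large $n$ and all $f\in\mathcal F_n(K)$, we have $\|P^{T_1}U_\infty\|\le C$.*

**Proof.** Let $K_j$ be the closed $jr$-neighborhood of $K$, with $r$ so small that $K_{10}\subset\Omega$. Let $\phi$ have mean zero and be supported in $K_6$, and solve $A_nv=\phi$ on $G_n$. By Lemma A.3(a),
$$\mathcal E_n(v)=\langle\phi,v\rangle\le C\|\phi\|\,\mathcal E_n(v)^{1/2}.$$
So, after adding a constant to $v$, we have $\int_{K_6}v^2dm_n\le C\|\phi\|^2$.

The functions $v_T=\pm v-T\varepsilon^2\max_{K_2}|\phi|$ satisfy $v_{T+1}\le Pv_T$ on $K_2$. Lemma A.4 with $T_0=0$ therefore bounds $v$ on $K$, and
$$|\langle U_\infty,\phi\rangle|=\Big|\sum_yf(y)v(y)\Big|\le C\Big(\|\phi\|+\max_{K_2}|\phi|\Big).$$

Let $k$ be the mean of $U_\infty$ over $K_6$. The same bound holds for $\langle U_\infty-k,\phi\rangle$ with any $\phi$ supported in $K_6$, as we see by subtracting from $\phi$ its mean over $K_6$. By duality, $U_\infty-k$ is bounded in $L^1(K_6,m_n)$ and in $L^2(K_6\setminus K_2,m_n)$.

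Since $U_\infty$ is harmonic off $K$, Lemma A.4 gives $|U_\infty-k|\le C$ on $K_5\setminus K_3$. Every path in $G_n$ from outside $K_5$ to $K$ passes through $K_5\setminus K_3$. The maximum principle thus extends the bound to all of $G_n\setminus K_3$, including the critical layer. As $U_\infty$ has mean zero, we get $|k|\le C$.

Hence $U_\infty$ is bounded in $L^1(m_n)$, and it is uniformly bounded off $K_3$. For every $\phi$, (A.12) now gives
$$|\langle U_\infty,P^{T_1}\phi\rangle|\le C\max_{G_n\cap K_3}|P^{T_1}\phi|+C\|\phi\|\le C\|\phi\|.\qquad∎$$

**Proof of Theorem 2.3.**

*(i)* Let $x,x'\in G_n\cap K$, and let $U'_\infty$ be the steady state for the source $(\delta_x-\delta_{x'})/2$. Put $J=T+1-2T_1\ge T/4$. Then
$$\tfrac12\big[(U_\infty-U_T)(x)-(U_\infty-U_T)(x')\big]=\big\langle P^{T_1}U'_\infty,\ A_nP^J\,P^{T_1}U_\infty\big\rangle .$$
The spectrum of $P$ lies in $[-1+\theta,1]$, where $\theta=\min_xw_{xx}/d_x\ge(\log n)^{-C}$. Since $J\ge\varepsilon^{-2}/2$,
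$$\|(I-P)P^J\|\le\max\big(1/J,\ 2e^{-\theta J}\big)=1/J .$$
Lemma A.5 now gives the bound $C/(T\varepsilon^2)$.

Since $P^{T_1}U_\infty$ has mean zero, Lemma A.5 also gives
$$\max_{G_n\cap K}|U_\infty-U_T|\le C\,\gamma_n(T+1-T_1).\tag{A.14}$$
With (A.13), this proves the last claim of (i).

If $\Omega=\mathcal M$, take $K=\mathcal M$. The eigenvalues $\mu\ne1$ of $P$ satisfy $\sum\mu^{2T}\le m_n(\mathcal M)\gamma_n(T)^2$. By (A.13), the right side is at most $1/2$ at $T=\lceil t\varepsilon^{-2}\rceil$ for some fixed $t$. Thus $|\mu|\le e^{-c\varepsilon^2}$. By (A.12), $\gamma_n(T)\le Ce^{-cT\varepsilon^2}$ for $T\ge T_1$, and (A.14) gives the exponential bound.

*(ii)* We first show that
$$h^n_T(x,y)\le C_\delta\quad\text{for all }T\ge0\text{ and all }x,y\in G_n\cap K\text{ with }\operatorname{dist}(x,y)\ge\delta.\tag{A.15}$$
Fix a small $r\le\delta/4$, and let $\phi$ be supported in $B(y,r)$. Extended by zero to negative times, $v_T=P^T\phi$ satisfies $v_{T+1}=Pv_T$ on $B(x,2r)$ for every integer $T$. Lemma A.4 gives $|P^T\phi(x)|\le C_\delta\|\phi\|$. Thus $h^n_T(x,\cdot)$ is bounded in $L^2(B(y,r),m_n)$, uniformly in $T$. Applying Lemma A.4 to this function near $y$, again extended by zero, proves (A.15). Since $G_n$ becomes dense in $\Omega$, Theorem 2.4 gives a bound of the same form for $h_t$.

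Now split the sum defining $U_T$, and the integral defining $V_t$, at times $t_0<t_1$.

- Times below $t_0$ contribute at most $C_\delta(t_0+\varepsilon^2)$ to each, by (A.15).
- Between $t_0$ and $t_1$, the partial sums and partial integrals differ by $o(1)$, uniformly in $f$ and $x$, by Theorem 2.4.
- Beyond $t_1$, all partial sums are uniformly small on $G_n\cap K$ when $t_1$ and $n$ are large, by (A.13) and (A.14).

Pass to the limit in the last statement over finite time intervals, approximating points of $K$ by vertices in a slightly larger compact set. The partial integrals beyond $t_1$ are then uniformly small too, for every source in $K$ with $\sum|f|\le1$. So $V_\infty$ exists. Letting $n\to\infty$, and then $t_0\to0$ and $t_1\to\infty$, proves (ii).

*(iii)* Let $f$ be the fixed source and $f_n$ the moved one. Put $F_s=\sum_yf(y)h_s(y,\cdot)$. The last two points above hold on all of $K$, so
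$$\sum_yf_n(y)(U_\infty-U_{T_n})(y)\ \to\ \int_t^\infty\sum_{y,y'}f(y)f(y')h_s(y,y')\,ds=\int_t^\infty\|F_{s/2}\|^2ds .$$
As $\sum f_n=0$, it suffices to show that $F_s\ne0$. The operators $e^{-sA}$ are injective, so if one $F_s$ vanished, all of them would.

Take a smooth $\psi$ equal to $1$ near one point $y_1\in\operatorname{supp}f$ and to $0$ near the others. Near each $y\in\operatorname{supp}f$, the function $e^{-sA}\psi-\psi(y)$, extended by zero to $s<0$, is a local weak solution and hence continuous. So $\langle F_s,\psi\rangle\to f(y_1)\ne0$ as $s\to0$. ∎

### A.3. Proofs for Section 2.3

**Proof of Theorem 2.6.** Lemma A.2 gives $m_n\rightharpoonup m$. We abbreviate $a(\lambda\rho)$ to $a$.

*Cubes.* Choose $\ell_n$ comparable to $\varepsilon^{1/2}$, with $\ell_n/\varepsilon$ a power of two. Fill $\mathcal M$, up to volume $o(1)$, with disjoint exponential images of cubes of side $\ell_n$. To do this, cover nearly all of $\mathcal M$ by disjoint, nearly isometric charts, center the cubes on slightly dilated grids, and diagonalize. In each cube we use its normal coordinates, which changes lengths and volumes by a factor $1+o(1)$.

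For dyadic $L$, subdivide these cubes into cubes of side $L\varepsilon$, called *$L$-cubes*. On each $L$-cube, define the matrix $\alpha_{n,L}$ by the rescaled problem (2.2), using all vertices of $X_n$ in the cube and their actual weights. Set $\alpha_{n,L}=0$ outside the cubes. By local coupling and (A.1), almost surely,
$$\lim_{n\to\infty}\int_{\mathcal M}\|\alpha_{n,L}-aI\|=\int_{\mathcal M}\mathbb E\|\alpha_L-a(s)I\|\Big|_{s=\lambda\rho}=:\tau_L .\tag{A.16}$$
By dominated convergence, $\tau_L\to0$ as $L\to\infty$.

*Step 1. The upper bound.* Let $\psi\in C^\infty(\mathcal M)$. In each $L$-cube, solve the cell problem whose slope is $\nabla\psi$ at the center. By truncation, we can choose a minimizer within $CL\varepsilon$ of its affine boundary data. Let $v_n$ be $\psi$ plus the difference between this minimizer and the affine function. Outside the cubes, let $v_n=\psi$. Then $v_n\to\psi$ uniformly, and hence strongly.

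On an edge within a cube, the increment of $v_n$ differs from that of the minimizer by $o(\varepsilon)$. On every other edge, $v_n=\psi$ at both ends. By (A.3), those edges contribute at most $CL^{-1/2}+o(1)$ to the energy. By Lemma A.2, for any $\lambda'>\lambda$ the cubes that meet $G_n$ eventually lie in $\Omega_{\lambda'}$. So (A.16) gives
$$\limsup_n\mathcal E_n(v_n)\le\int_{\Omega_{\lambda'}}a|\nabla\psi|^2+C_\psi\big(\tau_L+L^{-1/2}\big).$$
Let $L\to\infty$ and $\lambda'\downarrow\lambda$, use (R1), and diagonalize. This proves (b) for smooth functions, and (R2) extends it to all $v$.

We can now finish the proof of Proposition 2.1. Take a flat torus with $\lambda\rho\equiv s>\lambda_c$. If $a(s)=0$, the construction above gives $v_n\to\psi$ strongly and $\mathcal E_n(v_n)\to0$ for a nonconstant $\psi$. This contradicts Lemma A.3(a).

*Step 2. A scale at which $v_n$ is nearly affine.* To prove (a), we may assume that $\mathcal E_n(v_n)\to E<\infty$. Fix a smooth domain $W\Subset\Omega$, and keep only the cubes of side $\ell_n$ contained in $W$.

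Let $g_{n,L}$ be the average of $\nabla Sv_n$ on each $L$-cube, and zero elsewhere. By Lemma A.3(c), these fields are bounded in $L^p(W)$, and $g_{n,L}\rightharpoonup\nabla v$ for each fixed $L$. On an $L$-cube $Q$, let $l_Q$ be the affine function with slope $g_{n,L}$ and the same mean as $Sv_n$.

We claim that for all $\delta>0$ and dyadic $L_0$ there are $L\ge L_0$ and a subsequence along which
$$\sum_Q\int_Q|Sv_n-l_Q|\le C\delta L\varepsilon .\tag{A.17}$$
This is a soft version of the affine approximation principle of Dorronsoro (1985).

Let $\Pi_N$ denote averaging over the subcubes of side $1/N$ of the unit cube. There is a dyadic $N$ such that every $\phi\in W^{1,p}$ of mean zero on the unit cube satisfies
$$\|\phi\|_{L^1}\le\delta\|\nabla\phi\|_{L^p}+N\|\Pi_N\nabla\phi\|_{L^1}.$$
Otherwise, Rellich's theorem would produce a limit with zero mean, zero gradient and norm one. Applying this to $Sv_n-l_Q$ on each cube bounds the left side of (A.17) by
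$$CL\varepsilon\big(\delta+N\|g_{n,L/N}-g_{n,L}\|_{L^p}\big).$$

Since $g_{n,L}$ is a conditional expectation of $g_{n,L/N}$,
$$\|g_{n,L}\|_{L^p}\le\big\|\tfrac12(g_{n,L}+g_{n,L/N})\big\|_{L^p}\le\|g_{n,L/N}\|_{L^p}\le C .$$
Among the scales $L=L_0N^i$ with $1\le i\le I$, there is one at which the first and third norms differ by at most $C/I$. If $I$ is large enough, independently of $n$, the uniform convexity of $L^p$ gives $\|g_{n,L/N}-g_{n,L}\|_{L^p}\le\delta/N$. The index $i$ is constant along a subsequence, and (A.17) follows.

*Step 3. The lower bound.* Fix $\Lambda\ge1$ and $\kappa\in(0,1/4)$, and take $L_0\ge8/\kappa$. Consider an $L$-cube $Q$ on which $|g_{n,L}|\le\Lambda$.

Extend $v_n$ to $X_n\cap Q$ as follows. On each graph component other than $G_n$, let it be constant and equal to the value of $l_Q$ at one vertex of that component in $Q$. This adds no energy. By Lemma A.1(c), $|v_n-l_Q|\le2\Lambda H\varepsilon$ at these vertices.

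Let $0\le\zeta\le1$ vanish within $2\varepsilon$ of $\partial Q$, equal one at distance more than $\kappa L\varepsilon$ from $\partial Q$, and be $C/(\kappa L\varepsilon)$-Lipschitz. Let $[\,\cdot\,]$ denote truncation to $[-\kappa L\varepsilon,\kappa L\varepsilon]$. Then
$$\tilde v=l_Q+\zeta\,[v_n-l_Q]$$
is, up to a constant, admissible in the cell problem.

Call a vertex of $Q$ *exceptional* if $\zeta<1$ or $|v_n-l_Q|>\kappa L\varepsilon$ there. At the other vertices, $\tilde v=v_n$. On any edge in $Q$, the increment of $\tilde v$ is a convex combination of the increments of $v_n$ and $l_Q$, plus $O(\varepsilon)$. Its size therefore exceeds that of the increment of $v_n$ by at most $C\Lambda\varepsilon$.

Let $Z$ be the set of exceptional vertices in all these cubes. By Minkowski's inequality and (A.3),
$$\Big(\int_{\{|g_{n,L}|\le\Lambda\}}g_{n,L}\cdot\alpha_{n,L}\,g_{n,L}\Big)^{1/2}\le E^{1/2}+o(1)+C\Lambda|Z^*|^{1/4}.\tag{A.18}$$

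The cells containing a vertex with $\zeta<1$ have total volume at most $C\kappa$. Every other cell of $Z^*$ lies in its cube $Q$, and by (A.5) it satisfies
$$|Sv_n-l_Q|+\omega_{v_n}+C\Lambda H\varepsilon\ge\kappa L\varepsilon$$
at each of its points. Markov's inequality, (A.17), (A.7) and Lemma A.1(a) give
$$|Z^*|\le C\Big(\kappa+\frac\delta\kappa+\frac{\Lambda}{\kappa L_0}\Big).$$

Let $\Xi$ be a continuous vector field supported in $W$. Use (A.16), the inequality $|g|^2\ge2g\cdot\Xi-|\Xi|^2$, and the bound $\int_{\{|g_{n,L}|>\Lambda\}}|g_{n,L}|\le C\Lambda^{1-p}$. They show that the lower limit of the integral in (A.18) is at least
$$\int_Wa\,\big(2\nabla v\cdot\Xi-|\Xi|^2\big)-\Lambda^2\tau_L-C\|\Xi\|_\infty\Lambda^{1-p}.$$
Let $L_0\to\infty$ and $\delta\to0$, then $\kappa\to0$, and finally $\Lambda\to\infty$. We obtain
$$\int_Wa\,\big(2\nabla v\cdot\Xi-|\Xi|^2\big)\le E .$$
Taking the supremum over $\Xi$ and $W$ shows that $v\in H^1_{\rm loc}(\Omega)$ and $\mathcal E(v)\le E$. ∎

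**Proof of Proposition 2.7.** Since $A1=0$, each $V_t$ lies in $L^1(m)$ and has mean zero. By Lemma A.5, $\|U_T-U_{T_1-1}\|\le C$ for $T\ge T_1$. Passing to the limit on compact sets, we find that $V_t-V_1$ is bounded in $L^2(m)$ for $t\ge1$. It converges pointwise, so $V_t\to V_\infty$ in $L^1(m)$.

If $Av\in C_c(\Omega)$, then $v$ is continuous and
$$\int V_t\,Av\,dm=\sum_yf(y)\big(v(y)-e^{-tA}v(y)\big).$$
As $t\to\infty$, $e^{-tA}v$ tends locally uniformly to a constant. Since $\sum f=0$, this gives the required identity.

For uniqueness, it suffices to solve $Av=\phi$ for every $\phi\in C_c(\Omega)$ of mean zero. By the local Poincaré inequality, $\frac12\mathcal E(v)-\int\phi v\,dm$ has a minimizer in $H^1_{\rm loc}(\Omega)$, unique up to a constant. This minimizer is locally bounded. Truncating it at $\pm\sup_{\operatorname{supp}\phi}|v|$ does not increase the functional, so it is bounded. Hence $v\in L^2(m)$ and $Av=\phi$. ∎

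### A.4. Proofs for Section 3

**Proof of Proposition 3.1.** We use the classical construction of rooms joined by thin passages, at a whole interval of levels at once.

Let a flat torus contain the cube $[1,3]^d$, and let $\rho_0>0$ be continuous with $\rho_0=x_1$ on that cube. Choose intervals $I_j=[c_j,c_j+\ell_j]\subset[\frac32,\frac52]$, with $\frac1{10}\ge\ell_j\to0$, that cover each point of $[\frac32,\frac52]$ infinitely often. Choose also disjoint open slabs in the coordinate $x_2$.

In the $j$th slab and in the interior of the cube, take a closed ball
$$D_j\subset\{c_j-2\ell_j<x_1<c_j-\ell_j\}$$
and a segment in the $x_1$ direction from its center to $\{x_1=c_j+2\ell_j\}$. Let $\rho_j$ be continuous, with $0\le\rho_j\le4\ell_j$ and $\rho_j=4\ell_j$ on the ball and the segment. We require its support to lie in their $r_j$-neighborhood, where $r_j<\ell_j/3$ is so small that this neighborhood stays in the slab and the cube.

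The function $\tilde\rho=\rho_0+\sum_j\rho_j$ is continuous. Let $\rho$ be its normalization. For $c\in[\frac32,\frac52]$, define $\lambda$ by $\lambda\rho=\lambda_c\tilde\rho/c$. Let $\Omega$ be the cluster that contains the part of the cube where $x_1>c$.

Suppose $c\in I_j$. On $D_j$ and its segment we have $\tilde\rho\ge c+\ell_j$. So $D_j\subset\Omega$, and
$$m(D_j)\ge b\big(\lambda_c(1+\ell_j/3)\big)|D_j|>0,$$
where the lower bound does not depend on $r_j$.

On $\Omega\cap\operatorname{supp}\rho_j$, let $\psi_j$ equal one for $x_1\le c_j-2\ell_j/3$, vanish for $x_1\ge c_j-\ell_j/3$, and be linear in $x_1$ in between. Set $\psi_j=0$ on the rest of $\Omega$. Within the $j$th slab of the cube, $\Omega\cap\{x_1<c_j\}\subset\{\rho_j>0\}$, so $\psi_j$ is locally Lipschitz on $\Omega$. Its gradient is supported in the passage, and therefore
$$\mathcal E(\psi_j)\le Cr_j^{d-1}/\ell_j .$$
Choose $r_j$ so small that this is at most $m(D_j)/j$ for all $c\in I_j$.

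The function $\psi_j$ equals one on $D_j$ and vanishes on a fixed set of positive mass. Its variance under $m$ is thus at least a constant times $m(D_j)$. Hence, for every $c$, the ratio of energy to variance has infimum zero.

By Proposition 2.2, we can choose $c$ so that $(\lambda,\Omega)$ is regular. Insert the recovery sequences for the $\psi_j$, given by Theorem 2.6(b), into
$$\frac{1-\mu_n}{\varepsilon^2}=\min_{v\ \text{nonconstant}}\ \frac{\mathcal E_n(v)}{\min_{k\in\mathbb R}\|v-k\|^2}.$$
This gives $(1-\mu_n)/\varepsilon^2\to0$. ∎
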